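# A Trichotomy for Combinatory Array Logic with Sums and Shared Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify theories of finite arrays of natural numbers, with sums and Presburger constraints, by the predicates that may relate array entries to variables shared with the rest of the formula. For every finite set of Presburger-definable predicates, used positively and with any number of shared variables, satisfiability is NP-complete, NEXP-complete or undecidable, and one can compute which. There are exactly two maximal decidable classes of predicates. One combines sums with maxima and the other combines sums with minima.

## 1 Introduction

Specifications of programs and database queries often mention the total of an unbounded collection of numbers, such as a list of balances or a column of a table. Checking them with a satisfiability modulo theories (SMT) solver calls for a theory of arrays that can both constrain every entry and add the entries up.

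Combinatory array logic [5] provides the pointwise constraints. Building on linear arithmetic with stars [14], Raya [15] showed that pointwise Presburger constraints can be combined with cardinalities and sums within NP; see also [17]. His fragment has one severe restriction: the constraint on the entries cannot mention a variable from the rest of the formula. It can say that every balance is at most 100, but not that every balance is at most $p$. The reason is that an array of length $y$ whose entries all equal $x$ has sum $xy$, so unrestricted sharing is undecidable [15, Corollary 6]. Sharing is decidable if one only counts entries [2]. Herrmann and Rümmer [9] keep constant arrays together with sums, and recover decidability by restricting the pointwise operations.

This work keeps all pointwise Presburger operations and determines what can be shared. In the manner of Schaefer [18], we fix a finite set $\Gamma$ of Presburger predicates and allow entries to meet shared variables only through positive occurrences of these predicates. We find the complexity of the resulting theory for every $\Gamma$ (Theorem 6). For this family of theories, this supplies the classification by complexity that the conclusion of [15] asks for.

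The answer depends on the relative speeds at which entries and shared variables can tend to infinity inside a predicate. If almost every speed is possible, the theory stays in NP. If the entries can always be slowed down, or can always be sped up in bounded steps, it is in NEXP. In every other case it defines constant arrays, so the construction of [15] is the only source of undecidability. When $\Gamma$ is closed under negation, the restriction of [15] is optimal: the theory is decidable only if its sharing can be rewritten away.

The closest arithmetic results concern linear arithmetic with inequalities $x\le yz$, which is in NEXP [7] and was recently proved NEXP-hard by Cantone [4]. Raya, Hamza and Kunčak [16] treat $x\le y^d$ and its reverse. Our procedure for slowing down entries extends the argument of [7]. The procedure for speeding them up spreads the unknowns over widely separated magnitudes, an idea familiar from Lipshitz's work on divisibility [12]. Both start from a normal form in the spirit of the structure theorems for integer cones [8, 10]. For the predicate $x\le p$, NEXP-hardness already follows from [4], where positions are also labelled by primes. We give a direct reduction that covers every $\Gamma$ outside the NP case.

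## 2 Presburger arithmetic

We first collect the facts about linear arithmetic that we need.

A **Presburger formula** is a first-order formula over $\mathbb N$ whose **atoms** are linear inequalities with integer coefficients and linear congruences with constant moduli. Numbers are written in binary. Quantifiers can be eliminated effectively, and satisfiability of quantifier-free formulae is NP-complete. We write $\|\cdot\|$ for the maximum norm.

The **star** $A^*$ of a set $A\subseteq\mathbb N^d$ is the set of finite sums of elements of $A$. If the elements of $A$ have norm at most $H\ge1$, then every element of $A^*$ is a sum that uses at most $2d\log_2(4dH)$ distinct elements of $A$ [6].

**Lemma 1.** *Let $Aw\le b$ be an integer system in $D$ unknowns. Suppose that the entries of $A$ and $b$ are bounded in absolute value by $H\ge1$ and $B\ge1$ respectively. Let $M\ge1$ be an integer and put $\Delta=2M(DH)^D$. Every solution $w\in\mathbb N^D$ can be written as*
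$$w=w_0+\sum_{l=1}^D\mu_le_l\qquad(\mu_l\in\mathbb N),$$
*where $w_0\in\mathbb N^D$ is a solution with $\|w_0\|\le\Delta B$, and the vectors $e_l\in(M\mathbb N)^D$ satisfy $Ae_l\le0$ and $\|e_l\|\le\Delta$.*

*Proof.* The polyhedron of nonnegative solutions is pointed. So $w$ is a convex combination of vertices plus a nonnegative combination of at most $D$ extreme rays [19]. By Cramer's rule, the vertices have norm at most $D!H^{D-1}B$, and the rays have integer generators of norm at most $(D-1)!H^{D-1}$. Multiply these generators by $M$, and let the $\mu_l$ be the integer parts of their coefficients. ∎

We call the $e_l$ **periods**. Replacing the $\mu_l$ by arbitrary natural numbers gives another solution, congruent to $w$ modulo $M$.

**Lemma 2.** *Consider finitely many vectors in $\mathbb Q^D$ whose numerators and denominators are bounded by $H$. There is an integer $\Lambda\le2^{\mathrm{poly}(D,\log H)}$, depending only on $D$ and $H$, with the following properties.*

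1. *Every minimal linear dependency among the vectors can be written with integer coefficients bounded by $\Lambda$.*
2. *Every combination of the vectors with natural coefficients equals one in which at most $D$ coefficients exceed $\Lambda$.*

*Proof.* The first claim follows from Cramer's rule. If $D+1$ coefficients exceed $\Lambda$, take a minimal dependency among their vectors, signed so that it has a negative coefficient. Add it repeatedly until one of these $D+1$ coefficients is at most $\Lambda$. All coefficients stay nonnegative, and fewer of them exceed $\Lambda$. ∎

## 3 Array theories with shared variables

A **predicate** $R(x;p)$ is a Presburger-definable subset of some $\mathbb N^a\times\mathbb N^b$. The tuple $x$ stands for array entries and the tuple $p$ for shared variables.

**Definition 3.** Let $\Gamma$ be a finite set of predicates. The theory $\mathrm{Sum}(\Gamma)$ consists of the formulae
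$$\psi(\sigma,p)\ \land\ I=\{n\in I\mid\varphi(c(n);p)\}\ \land\ \sigma=\sum_{n\in I}c(n).\tag{1}$$
Here $I$ ranges over finite sets, $c:I\to\mathbb N^d$ is a tuple of arrays, $p\in\mathbb N^k$, and $\psi$ is a quantifier-free Presburger formula. The formula $\varphi(x;p)$ is built with $\land$ and $\lor$ from **leaves** of three kinds:

- quantifier-free Presburger formulae in $x$ alone;
- quantifier-free Presburger formulae in $p$ alone;
- formulae $R(x';p')$ with $R\in\Gamma$, where $x'$ and $p'$ are tuples of variables from $x$ and $p$ respectively.

The numbers $d$ and $k$ are part of the input. Formula (1) is satisfiable exactly when $\psi(\sigma,p)\land\sigma\in\{x\mid\varphi(x;p)\}^*$ is. Thus $\mathrm{Sum}(\emptyset)$ is the problem to which [15] reduces its fragment.

As in [15], a set of indices is a 0/1 array and its cardinality is a sum. An index variable is a set of cardinality one, which gives reads and writes. Existential quantifiers in $\varphi$, and natural-valued linear terms as arguments of predicates, can be replaced by fresh arrays and shared variables. Two formulae with separate arrays and index sets can be conjoined, using the entry constraint $(\varphi_1(x;p)\land x'=0)\lor(x=0\land\varphi_2(x';p))$.

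The classification looks at predicates from far away.

**Definition 4.** The **cone** of $R$ at a point $(x,p)\in\mathbb N^a\times\mathbb N^b$ is the set
$$C=\{(u,v)\in\mathbb Q_{\ge0}^a\times\mathbb Q_{\ge0}^b\mid R(x+n!\,u;\ p+n!\,v)\text{ for all large }n\}.$$
A **speed set** of $R$ is a set $\{r\in\mathbb Q_{>0}\mid(ru,v)\in C\}$, where $C$ is a cone of $R$ and $(u,v)$ is any nonnegative rational pair.

Write $R$ without quantifiers, with inequalities $f_i(x)\le g_i(p)+c_i$, where $f_i$ and $g_i$ are linear forms. Far along the ray in Definition 4, the $i$-th inequality is true if $f_i(u)<g_i(v)$ and false if $f_i(u)>g_i(v)$. If $f_i(u)=g_i(v)$, it keeps the truth value it has at $(x,p)$, and so does every congruence. This has three consequences.

- $R$ has finitely many cones. They need not be convex, but membership in each depends only on the signs of the numbers $f_i(u)-g_i(v)$.
- A speed set is a finite union of points and intervals. Its endpoints other than $0$ and $\infty$ are among the **critical speeds** $g_i(v)/f_i(u)$.
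- For a suitable constant $M'$ and all natural vectors $u,v$, we have $(u,v)\in C$ if and only if $R(x+M'u;p+M'v)$. So the cones of predicates in $\Gamma$ can be used as leaves.

**Definition 5.** A predicate is

- **flexible** if each of its nonempty speed sets contains all but finitely many positive rationals;
- **shrinkable** if each of its nonempty speed sets contains all sufficiently small positive rationals;
- **stretchable** if there is an integer $K\ge2$ such that, for every $r$, each of its speed sets that contains $r$ meets $[2r,Kr]$.

A flexible predicate is both shrinkable and stretchable. Our main result is the following.

**Theorem 6.** *Let $\Gamma$ be a finite set of predicates.*

1. *If all predicates in $\Gamma$ are flexible, satisfiability for $\mathrm{Sum}(\Gamma)$ is NP-complete.*
2. *If all are shrinkable or all are stretchable, but not all are flexible, it is NEXP-complete.*
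3. *Otherwise $\mathrm{Sum}(\Gamma)$ existentially defines constant arrays of variable length and value, and satisfiability is undecidable.*

*Given formulae defining the predicates, one can decide which case holds.*

The table gives examples with $\Gamma=\{R\}$.

| $R$ | A speed set | Flexible | Shrinkable | Stretchable | Satisfiability |
|---|---|---|---|---|---|
| $x\ne p$ | $\mathbb Q_{>0}\setminus\{1\}$ | yes | yes | yes | NP-complete |
| $x\le p$ | $(0,1]$ | no | yes | no | NEXP-complete |
| $x\ge p$ | $[1,\infty)$ | no | no | yes | NEXP-complete |
| $x\le p\lor x>2p$ | $(0,1]\cup(2,\infty)$ | no | yes | yes | NEXP-complete |
| $x=p$ | $\{1\}$ | no | no | no | undecidable |
| $x=p_1\lor x\ge p_2$ | $\{1\}\cup[L,\infty)$, any $L>0$ | no | no | no | undecidable |

The last row explains why stretchability is not the mirror image of shrinkability. Every nonempty speed set of that predicate contains all large speeds. Yet $\psi$ can require $p_2$ to exceed the sum of the array, and this forces every entry to equal $p_1$.

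Call a class of predicates **decidable** if $\mathrm{Sum}(\Gamma)$ is decidable for each of its finite subsets $\Gamma$.

**Corollary 7.** *There are exactly two maximal decidable classes: the shrinkable predicates and the stretchable predicates.*

*Proof.* By Theorem 6, a class is decidable exactly when it lies within one of these two. The table shows that neither contains the other. ∎

**Corollary 8.** *Extend $\mathrm{Sum}(\emptyset)$ by letting $\psi$ mention the maxima of the arrays. Then satisfiability is NEXP-complete. The same holds for minima. With both, it is undecidable.*

*Proof.* The equation $t=\max a$ says that all entries are at most $t$ and that some read of $a$ returns $t$. Conversely, a leaf $x\le p$ can be replaced by $x\le x'$, for a fresh array $x'$ with $\max x'\le p$. Minima are symmetric. The empty index set is handled by a case distinction in $\psi$. ∎

**Corollary 9.** *Suppose $\Gamma$ is closed under complement. Then $\mathrm{Sum}(\Gamma)$ is decidable if and only if every predicate in $\Gamma$ is a finite union of products $A\times A'$ of Presburger sets $A\subseteq\mathbb N^a$ and $A'\subseteq\mathbb N^b$.*

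Corollary 9 and the last sentence of Theorem 6 are proved in Appendix F.

Theorem 6 also covers integer-valued arrays and variables, once each integer is written as a difference of two natural numbers. The criterion must then be applied to the rewritten predicates. For example, $x\le p$ over $\mathbb Z$ expresses $-x\le-p$ and is therefore undecidable.

## 4 Decision Procedures

Fix a formula (1) and substitute quantifier-free definitions for its predicates. List the inequalities of $\varphi$ as $f_i(x)\le g_i(p)+c_i$ for $1\le i\le m$, and include the inequalities $-x_l\le0$ in the list. Let $H$ bound all coefficients and constants of $\varphi$ and $\psi$, and let $M$ be the product of their moduli. Lemma 1 is always applied with this $M$. A number is **exponential** if it is at most $2^{\mathrm{poly}(s)}$, where $s$ is the size of the formula.

We regard every leaf as a predicate in all of $(x;p)$, which preserves the properties of Definition 5. Leaves in $x$ alone or $p$ alone are flexible.

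**Elimination of Large Entries.** In the flexible case, a few entries can carry all the large values, even when $p$ is kept fixed.

**Proposition 10.** *Suppose all leaves are flexible. For every $p$, every $\sigma\in\{x\mid\varphi(x;p)\}^*$ is a sum of solutions of $\varphi(\cdot\,;p)$ of which all but at most $2d$ have exponential norm.*

The proof is in Appendix A. By [6], the entries of exponential norm need only polynomially many distinct values. Guess these values. What remains is a quantifier-free Presburger formula of polynomial size. Its unknowns are $p$, $\sigma$, the multiplicities of the guessed values and at most $2d$ further entries. This proves part 1 of Theorem 6, since $\psi$ alone is NP-hard.

**Elimination of Distinct Values.** The next step holds for arbitrary predicates. It leaves only polynomially many nonlinear terms.

**Proposition 11.** *For every $p$, every $\sigma\in\{x\mid\varphi(x;p)\}^*$ can be written as*
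$$\sigma=y_1+\dots+y_S+N_1x_1+\dots+N_Jx_J,$$
*where $S$ is exponential, $J\le d(k+1)$, $N_j\in\mathbb N$, and all the vectors $y_n$ and $x_j$ satisfy $\varphi(\cdot\,;p)$.*

The proof is in Appendix B.

**Decoupling Entries from Shared Variables.** Let $X(\lambda)=X(0)+U\lambda$ and $P(\lambda)=P(0)+V\lambda$ be affine maps from $\mathbb N^h$ to $\mathbb N^d$ and $\mathbb N^k$, where $U$ and $V$ have entries in $M\mathbb N$. We call $(X,P)$ **uniform** if

- $\varphi(X(\lambda);P(\lambda))$ holds for all $\lambda$, and each atom of $\varphi$ has the same truth value there for all $\lambda$;
- none of the linear forms $f_iU$ and $g_iV$ has coefficients of both signs.

A **threshold** for $(X,P)$ is an integer $T\ge2$ such that, for all $i$,
$$T>\|f_iU\|_1+\|g_iV\|_1+|f_i(X(0))-g_i(P(0))-c_i|.$$
Two positive vectors $s,t\in\mathbb Q^h$ are **separated** if, for all $a$ and $b$, either $s_a\ge Tt_b$ or $t_b\ge Ts_a$. The key lemma says when $X$ and $P$ can be given different arguments.

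**Lemma 12.** *Let $(X,P)$ be uniform with threshold $T$, and let $s,t\in\mathbb N^h$ be separated, with all coordinates at least $T$. Then $\varphi(X(s);P(t))$ holds in each of these cases:*

*(a) all leaves are shrinkable, and $s_a<t_b$ for all $a,b$;*

*(b) all leaves are stretchable, and $s_a>t_a$ for all $a$.*

*Proof.* We may assume $h\ge1$. Since $\varphi$ is positive in its leaves, it suffices to treat one leaf $R$ that holds at all points $(X(\lambda);P(\lambda))$.

The *pattern* of a separated pair $(s,t)$ is $\{(a,b)\mid s_a>t_b\}$. At $(X(s);P(t))$, an inequality reads $f_iUs-g_iVt\le c'$. Suppose the pair is separated and all its coordinates are at least $T$. Then the form containing the largest variable that occurs exceeds, in absolute value, the other form and $c'$ together. Congruences do not depend on $s$ and $t$. So for such integer pairs the truth of $R(X(s);P(t))$ depends only on the pattern. Call a pattern *good* if $R$ is true there.

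Let $C$ be the cone of $R$ at $(X(0),P(0))$. A separated rational pair $(\hat s,\hat t)$ has a good pattern exactly when $(U\hat s,V\hat t)\in C$. Moreover $(U\hat t,V\hat t)\in C$ for every $\hat t$.

(a) Let $\mathbf 1$ be the all-ones vector. Shrinkability gives $(rU\mathbf 1,V\mathbf 1)\in C$ for small $r$. So the empty pattern is good, and it is the pattern of $(s,t)$.

(b) For $0\le\theta\le1$, put $s(\theta)=t+\theta(s-t)$ and
$$F^>(\theta)=\{(a,b)\mid s_a(\theta)>t_b\},\qquad F^\ge(\theta)=\{(a,b)\mid s_a(\theta)\ge t_b\}.$$
We claim that $F^\ge(\theta)$ is good if $\theta=0$ or if $F^>(\theta)$ is good.

Let $K$ witness that $R$ is stretchable. Rank the distinct values among the coordinates of $s(\theta)$ and $t$, and replace the value of rank $\rho$ by $(KT^2)^\rho$. This gives vectors $\hat s$ and $\hat t$. For $r=1/T$, the pair $(r\hat s,\hat t)$ is separated with pattern $F^>(\theta)$. For $r\in[T,KT]$, it is separated with pattern $F^\ge(\theta)$.

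The speed set of $(U\hat s,V\hat t)$ contains $1$ if $\theta=0$, and it contains $1/T$ if $F^>(\theta)$ is good. Starting from that speed, apply stretchability repeatedly until the speed is at least $T$. It then lies in $[T,KT]$, which proves the claim.

Each $s_a(\theta)$ is strictly increasing. Choose $0=\theta_0<\dots<\theta_q=1$ to include all times at which some $s_a(\theta)$ equals some $t_b$. Then $F^>(\theta_{i+1})=F^\ge(\theta_i)$. By induction $F^>(1)$ is good, and it is the pattern of $(s,t)$. ∎

**Elimination of Products.** Parametrising the vectors $x_j$ of Proposition 11 produces products $N_j\lambda_a$. A product with a small factor is linear once that factor is fixed. We replace each remaining product by a new unknown, solve the resulting linear system, and use Lemma 12 to rebuild the arrays.

**Proposition 13.** *Suppose all leaves are shrinkable, or all leaves are stretchable. If (1) is satisfiable, it has a model with exponentially many distinct entries, in which $p$, the entries and their multiplicities have exponentially many bits.*

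The proof is in Appendix C. Such a model can be guessed and checked in exponential time. This gives the upper bound in part 2 of Theorem 6.

## 5 Lower Bounds

Both lower bounds copy the value of a shared variable into all entries of an array. We start with a one-sided version.

**Lemma 14.** *If $\Gamma$ contains a predicate that is not shrinkable, then $\mathrm{Sum}(\Gamma)$ can express the leaf $y\ge t$, for an entry $y$ and a shared variable $t$.*

*Proof.* Some nonempty speed set $\mathcal D$, given by a cone $C$ and a pair $(u,v)$, has a positive infimum. Rescale $u$ so that the infimum is $1$, and then scale the pair to be integral. For positive integers $s$ and $t$, the condition $s/t\in\mathcal D$ means $(su,tv)\in C$. So it can be used as a leaf, with $s$ an entry and $t$ shared.

If $1\in\mathcal D$, put $\delta=0$ and $c=1$. Otherwise put $\delta=1$ and choose an integer $c\ge1$ with $(1,1+1/c]\subseteq\mathcal D$. The condition $(s+c+\delta)/(t+c)\in\mathcal D$ holds for $s=t$ and fails for $s<t$. Hence $y\ge t$ exactly when it holds for some $s\le y$. ∎

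A predicate that is not flexible lets us copy a value into $N$ entries, for any constant $N$ written in binary. This suffices to compare multisets of exponential size.

**Proposition 15.** *If $\Gamma$ contains a predicate that is not flexible, then $\mathrm{Sum}(\Gamma)$ is NEXP-hard.*

When stretchability fails, speed sets have arbitrarily long gaps. A bound on a sum can then prevent every entry from crossing such a gap, however long the array is.

**Proposition 16.** *Suppose $\Gamma$ contains a predicate that is not shrinkable and a predicate, possibly the same one, that is not stretchable. Then "all entries of $y_1$ equal $t_1$" is definable in $\mathrm{Sum}(\Gamma)$, using auxiliary arrays and shared variables.*

The proofs are in Appendices D and E. Constant arrays give multiplication, with one index set for each product, as in [15, Corollary 6]. Part 3 of Theorem 6 then follows from the undecidability of Hilbert's tenth problem [13].

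## 6 Conclusion

Sums can be combined with any number of shared variables, provided that the predicates involved are all shrinkable or all stretchable. No other choice of Presburger predicates is decidable, and the NP bound survives exactly for the flexible ones. The classification concerns one level of summation over unordered indices, with natural or integer entries. We leave open the corresponding questions for nested sums and for rational entries.

## Appendix

### A Elimination of large entries

Fix $p$. Let $\Delta$ be the constant of Lemma 1 for $d+k$ unknowns and coefficient bound $H$. Let $G>(d+k)H\Delta$ be an exponential integer, to be fixed below independently of $p$.

Among the $m+1$ disjoint intervals $(B,GB]$ with $B=(H+1)G^r$ and $0\le r\le m$, one contains none of the numbers $|g_i(p)|$. Fix this $B$, which is exponential. Call $i$ *remote* if $|g_i(p)|>GB$. For all other $i$ we have $|g_i(p)|\le B$.

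Put $W=(d+k)H\Delta B$. Call $y\in\mathbb N^d$ *safe* if $|f_i(y)-g_i(p)|>W$ for all remote $i$. For a leaf $R$, obtain $R^\circ(y)$ from $R(y;p)$ by replacing each remote inequality with true if $g_i(p)>0$ and with false otherwise. Define $\varphi^\circ$ in the same way.

**Lemma 17.** *If $R$ is flexible, then $R(y;p)$ implies $R^\circ(y)$. The converse holds for safe $y$.*

*Proof.* Apply Lemma 1 to $(y,p)$ and the system that records the truth values of the inequalities and the values of the non-remote $g_i(p)$. We get $(y,p)=(x_0,p_0)+(u,v)$, where $\|(x_0,p_0)\|\le\Delta B$ and $(u,v)$ is a sum of periods. Let $\mathcal D$ be the speed set of $(u,v)$ in the cone of $R$ at $(y,p)$. Adding $(u,v)$ to $(y,p)$ any number of times changes no atom. So $1\in\mathcal D$ if and only if $R(y;p)$.

For non-remote $i$ we have $g_i(v)=0$, so the sign of $rf_i(u)-g_i(v)$ does not depend on $r$. For remote $i$ we have $|g_i(p_0)|\le W<|g_i(p)|$, so $g_i(v)$ has the sign of $g_i(p)$. Hence $\mathcal D$ contains all small $r$ if and only if $R^\circ(y)$. Since $\mathcal D$ is empty or cofinite, the first claim follows.

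If $y$ is safe, then $f_i(u)\ne g_i(v)$ for remote $i$, because $|f_i(x_0)-g_i(p_0)|\le W$. So membership in $\mathcal D$ is constant near $r=1$. If $R^\circ(y)$ also holds, then $\mathcal D$ is cofinite and therefore contains $1$. ∎

*Proof of Proposition 10.* Let $\sigma=\sum_ny_n$ with $\varphi(y_n;p)$ for all $n$. By Lemma 17 and positivity, every $y_n$ satisfies $\varphi^\circ$, and every safe solution of $\varphi^\circ$ satisfies $\varphi(\cdot\,;p)$.

Apply Lemma 1 to the system that records the truth values of the inequalities of $\varphi^\circ$ at $y_n$. This gives
$$y_n=b_n+\sum_{l=1}^d\mu_{nl}e_{nl},\qquad\|b_n\|\le2\Delta B,\quad\|e_{nl}\|\le\Delta,$$
and $\varphi^\circ$ stays true when the $\mu_{nl}$ are replaced by any natural numbers. Let $\Lambda$ be the constant of Lemma 2 for integer vectors of dimension $d$ and norm at most $\Delta$. Put
$$Z=dm(2W+1),\qquad\Theta=d^2\Lambda Z,\qquad Y=2\Delta B+d\Delta(2\Theta+\Lambda).$$
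The ratios $W/B$ and $Y/B$ have exponential bounds that do not depend on $G$ or $p$. So we can fix $G$ such that $dHY+W<GB$. Every vector of norm at most $Y$ is then safe.

Call the period $e_{nl}$ *long* if $\mu_{nl}\ge\Theta$ in this initial decomposition. We proceed in three steps, none of which changes the sum.

*Step 1.* Initially all entries are *active*. While some active entry has a long period outside the linear span of the long periods of the other active entries, make it inactive. The span of the long periods of active entries drops each time. So at most $d$ entries become inactive, and we leave them unchanged.

*Step 2.* Apply Lemma 2 to the long periods of the active entries, with coefficients $\mu_{nl}-\Theta$. Afterwards all these periods still have coefficient at least $\Theta$, and at most $d$ have coefficient above $\Theta+\Lambda$. Call the entries that own the latter *hosts*.

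*Step 3.* Let $e$ be a nonzero long period of a host. By Step 1 and Lemma 2, there is a relation $\gamma e=\sum\gamma'e'$, where $\gamma\ge1$, the $e'$ are long periods of other active entries, and all coefficients are integers bounded by $\Lambda$. The corresponding *move* adds $\gamma$ to the coefficient of $e$ and subtracts each $\gamma'$ from the coefficient of $e'$. There are at most $d^2$ moves. Apply each a random number of times, chosen independently and uniformly from $\{0,\dots,Z\}$.

In Step 3, only coefficients of long periods change, each by at most $\Theta$. So all coefficients stay nonnegative. Active entries other than hosts end with norm at most $Y$, and are therefore safe.

Consider a host $y$ and a remote $i$. If $f_i$ vanishes on all long periods of $y$, then $|f_i(y)|\le dHY$, and so $|f_i(y)-g_i(p)|>W$. Otherwise $f_i(y)$ is a nonconstant integer affine function of the random numbers. In that case $|f_i(y)-g_i(p)|\le W$ has probability at most $(2W+1)/(Z+1)$.

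There are at most $dm$ such pairs $(y,i)$, so with positive probability all hosts are safe. All entries then satisfy $\varphi(\cdot\,;p)$, and only the hosts and the inactive entries can have norm above $Y$. ∎

### B Elimination of distinct values

*Proof of Proposition 11.* Fix a length for which there is a list of solutions of $\varphi(\cdot\,;p)$ with sum $\sigma$. There are finitely many such lists. Choose one that maximises the sum of the squared Euclidean norms of its entries.

Put $\Delta_1=Md!H^d$. Call $i$ *tight* at an entry $y$ if $|f_i(y)-g_i(p)-c_i|\le dH\Delta_1$.

Suppose the forms $f_i$ that are tight at $y$ have rank less than $d$. Then they all vanish on some nonzero $e\in(M\mathbb Z)^d$ with $\|e\|\le\Delta_1$. The vectors $y\pm e$ satisfy the same atoms as $y$, including nonnegativity. No two entries $y,y'$ of the list can have the same $e$, since one of the replacements $(y+e,y'-e)$ and $(y-e,y'+e)$ would increase the sum of squares. So there are at most $(2\Delta_1+1)^d$ entries of this kind.

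Every other entry solves $d$ independent equations $f_i(y)=g_i(p)+c_i'$ with exponential $|c_i'|$. It therefore equals $Q\binom p1$ for a rational $d\times(k+1)$ matrix $Q$ with exponential numerators and denominators. There are exponentially many such matrices.

Apply Lemma 2 to the matrices that occur, with their multiplicities as coefficients. This preserves the sum of the matrices, and hence the sum of the entries. At most $d(k+1)$ multiplicities then exceed an exponential bound, and these give the terms $N_jx_j$. The remaining entries are exponentially many. ∎

### C Elimination of products

*Proof of Proposition 13.* Take a model in the form given by Proposition 11.

*Parametrisation.* Consider the system in $(p,x_1,\dots,x_J)$ that records the truth value of every inequality of $\varphi$ at every $(x_j;p)$. Add a valid weak sign, $\ge0$ or $\le0$, for every $f_i(x_j)$ and every $g_i(p)$. Lemma 1 gives $h=k+Jd$, a vector $\lambda\in\mathbb N^h$, and affine maps with exponential coefficients such that
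$$p=P(\lambda),\qquad x_j=X_j(\lambda)=X_j(0)+\sum_a\lambda_au_{ja}.$$
Each pair $(X_j,P)$ is uniform. It remains uniform when some coordinates of $\lambda$ are fixed.

Put $z_{ja}=N_j\lambda_a$. The tuple $w=(\sigma,p,y_1,\dots,y_S,\lambda,N,z)$ has an exponential number $D$ of coordinates. It satisfies these linear constraints:

- (L1) $p=P(\lambda)$ and $\sigma=\sum_ny_n+\sum_j\big(N_jX_j(0)+\sum_az_{ja}u_{ja}\big)$;
- (L2) each inequality of $\psi(\sigma,p)$ and of each $\varphi(y_n;p)$, or its negation, whichever holds in the model.

*Small and large factors.* Choose an exponential integer $B_0\ge2$ that bounds $D$, $M$ and all numbers in (L1) and (L2). Take it large enough that, for every $B\ge B_0$, the number $B^2$ is a threshold for each $(X_j,P)$ after any coordinates of $\lambda$ are fixed to values at most $B$.

Let $B_{r+1}=B_r^{3D+5}$. For some $r\le J+h$, none of the $J+h$ numbers $N_j$ and $\lambda_a$ lies in $(B_r,B_{r+1}]$. Put $B=B_r$, $E=B_{r+1}$ and $T=B^2$. These numbers have exponentially many bits, because $J+h$ is polynomial.

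Call $N_j$ or $\lambda_a$ *small* if it is at most $B$, and *large* if it exceeds $E$. Call $z_{ja}$ *large* if both its factors are large. Then $w$ also satisfies:

- (L3) each small $N_j$ and $\lambda_a$ equals its value in the model, and $z_{ja}=N_j\lambda_a$ whenever a factor is small, with the value of that factor substituted;
- (L4) $z_{ja}\ge TN_j$ for each large $z_{ja}$.

All numbers in the linear system (L1)–(L4) are bounded by $B^2$. Lemma 1 gives $w=w_0+\sum_l\mu_le_l$ with $\|w_0+\sum_le_l\|\le E$. Drop the terms with $\mu_l=0$ and order the rest so that $1\le\mu_1\le\mu_2\le\cdots$.

Every large unknown $\xi$ exceeds $E$, so some $e_l$ is positive at $\xi$. The greatest such $l$ is the *level* of $\xi$, and it satisfies $\mu_l\le\xi\le E\mu_l$. A large $z_{ja}$ is more than $E$ times each of its factors. Its level is therefore strictly greater than the levels of $N_j$ and $\lambda_a$.

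*Rebuilding the arrays.* We will choose new natural coefficients $\mu'_l$ that keep all large unknowns positive. The resulting tuple $w'$ satisfies (L1)–(L4) and is congruent to $w$ modulo $M$. So $\psi(\sigma',p')$ and all $\varphi(y'_n;p')$ hold. It remains to find, for each $j$, solutions of $\varphi(\cdot\,;p')$ with sum
$$N'_jX_j(0)+\sum_az'_{ja}u_{ja}.\tag{2}$$

If $N_j$ is small, take $N_j$ copies of $X_j(\lambda')$.

If $N_j$ is large, take $N'_j$ entries of the form $X_j(s)$. For small $\lambda_a$, put $s_a=\lambda_a$ in all of them. For large $\lambda_a$, let $s_a$ be $z'_{ja}/N'_j$ rounded up or down, so that these coordinates add up to $z'_{ja}$. The entries have sum (2) and take at most $2^h$ distinct values. By (L4), $s_a\ge T$ for each large $\lambda_a$.

We check that these entries satisfy $\varphi(\cdot\,;p')$ by Lemma 12. It is applied to $(X_j,P)$ with the small coordinates fixed, and with $t=\lambda'$. From now on, $a$ and $b$ range over the large coordinates.

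*Shrinkable leaves.* Put $\mu'_l=TE$ for all $l$. Every large unknown then lies between $TE$ and $TE^2$. Hence $T\le s_a\le E$ and $\lambda'_b\ge TE\ge Ts_a$ for all $a,b$. Lemma 12(a) applies.

*Stretchable leaves.* Let $l_1<\dots<l_q$ be the levels of the large unknowns, so that $q\le J+h+Jh$. An unknown of level $l_\rho$ has *rank* $\rho$. Put $A_1=TE^2$ and $A_{\rho+1}=A_\rho^3$. Set $\mu'_{l_\rho}=A_\rho$, and set all other coefficients to $0$. A large unknown of rank $\rho$ then lies between $A_\rho$ and $EA_\rho$.

Let $z_{ja}$ have rank $\rho$. Since $N_j$ has smaller rank, $A_1\le N'_j\le EA_{\rho-1}$. Therefore
$$TEA_{\rho-1}\le\frac{z'_{ja}}{N'_j}\le\frac{EA_\rho}{A_1}.$$
Both bounds are integers, so they also hold for $s_a$. If $\lambda_b$ has rank less than $\rho$, the lower bound gives $s_a\ge T\lambda'_b$. This includes the case $b=a$. If $\lambda_b$ has rank at least $\rho$, the upper bound gives $\lambda'_b\ge A_\rho\ge Ts_a$. Lemma 12(b) applies.

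In both cases all coordinates of $w'$ have exponentially many bits. In the second case this uses that $q$ is polynomial. The new model has at most $S+J2^h$ distinct entries. ∎

### D NEXP-hardness

**Lemma 18.** *Suppose $\Gamma$ contains a predicate that is not flexible. Given $N\ge1$ in binary, one can construct in polynomial time a formula of $\mathrm{Sum}(\Gamma)$ which implies that $|I|=N$, that $t\ge1$, and that all entries of an array $y$ equal $t$. The formula is satisfiable for every sufficiently large value of $t$.*

*Proof.* Require $|I|=N$, $t\ge1$ and $\sum_ny(n)=Nt$. If the predicate is not shrinkable, add $y\ge t$ by Lemma 14, and we are done.

Otherwise the predicate has a speed set $\mathcal D$ that contains all small speeds and misses an open interval. Rescale so that the first such gap starts at $1$. Then $\mathcal D$ contains all but finitely many points of $(0,1)$ and misses $(1,\gamma)$ for some $\gamma>1$.

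Choose a rational $\beta\in(1,\gamma)$ with $\beta^{-j}\in\mathcal D$ for all $j\ge1$. This is possible because each of the finitely many missing points excludes only a sequence of values of $\beta$ that converges to $1$. Put $t'=t$ if $1\in\mathcal D$, and $t'=t+1$ otherwise. Require of every entry that $y\ge1$ and
$$\frac{y}{\beta^jt'}\in\mathcal D\qquad\text{for }0\le j\le\lceil\log_\beta N\rceil.$$
As in Lemma 14, each of these conditions is a leaf after clearing denominators.

The $j$-th condition excludes $y/t'\in(\beta^j,\beta^{j+1}]$. Since $y\le Nt\le Nt'$, we get $y\le t'$. Moreover $y\ne t'$ if $1\notin\mathcal D$. So $y\le t$ for every entry, and the sum forces $y=t$.

Conversely, let all entries equal $t$. If $t'=t$, the conditions hold by the choice of $\beta$. If $t'=t+1$, the ratios $\beta^{-j}t/(t+1)$ lie in $(0,1)$, and they hit a missing point for only finitely many $t$. ∎

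*Proof of Proposition 15.* We reduce from the following NEXP-complete problem [3, Section 6.1]. The input is a set of tiles with horizontal and vertical compatibility relations, and a word of $\ell$ tiles. The question is whether the $2^\ell\times2^\ell$ torus has a tiling whose first row starts with that word.

Put $N=4^\ell$. A *label* is a triple $(a,b,\tau)$, where $(a,b)$ is a position and $\tau$ is a tile. Code labels by odd numbers strictly between $N$ and $2^\nu$, with $\nu$ polynomial, by writing $a,b,\tau$ in binary between two digits $1$.

Linnik's theorem [11] gives an absolute integer constant $L$ such that every reduced residue class modulo $Q\ge2$ contains a prime at most $Q^L$. So each code is the residue modulo $2^\nu$ of a prime with at most $L\nu$ bits. We say that such a prime *carries* the label. Every such prime exceeds $N$.

Start from the formula of Lemma 18. Add 0/1 arrays so that each entry holds three numbers $\pi_0,\pi_1,\pi_2$ of $L\nu$ bits. Require them to be primes that carry labels
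$$(a,b,\tau),\qquad(a+1,b,\tau'),\qquad(a,b+1,\tau''),$$
where $(\tau,\tau')$ is horizontally compatible, $(\tau,\tau'')$ is vertically compatible, and $\tau$ agrees with the initial word. This test runs in polynomial time [1]. It can therefore be written with one further 0/1 array for each gate of a circuit.

Add arrays $w_0,w_1,w_2$ with $\pi_iw_i=y$ at each entry. This is a Presburger constraint of polynomial size, since $y$ is the sum of the terms $2^jw_i$ over the set bits $j$ of $\pi_i$. Finally, require $w_0,w_1,w_2$ to have the same sum.

Given a tiling, choose one prime for each label and let $t$ be a large common multiple of these primes. One entry for each position then gives a model.

Conversely, take a model. Let $n_i(\pi)$ be the number of entries with $\pi_i=\pi$. Dividing the sums by $t$ gives
$$\sum_\pi\frac{n_0(\pi)-n_i(\pi)}{\pi}=0\qquad(i=1,2).$$
Clearing denominators shows that $\pi$ divides $n_0(\pi)-n_i(\pi)$. This difference has absolute value at most $N<\pi$, so it is zero. The three multisets of labels therefore coincide.

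It follows that the number of entries whose $\pi_0$ has position $(a,b)$ is invariant under both shifts of the torus. There are $N$ entries and $N$ positions, so this number is always $1$. Each position thus receives exactly one tile. Since the multisets coincide, $\tau'$ and $\tau''$ are the tiles of the two neighbouring positions. Hence the tiles form a valid tiling. ∎

### E Definability of constant arrays

*Proof of Proposition 16.* Let $R\in\Gamma$ not be stretchable, and let $f_i,g_i$ be the forms in its definition. Since $R$ has finitely many cones, there is one cone $C$ with the following property. For infinitely many $K$ there is a pair $(u_K,v_K)\in C$ such that $(ru_K,v_K)\notin C$ for all $r\in[2,K]$.

*Near and far inequalities.* Pass to a subsequence on which the signs of all $f_i(u_K)$ and all $g_i(v_K)$ are constant. Let $\Omega$ be the set of nonnegative rational pairs with these signs.

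On $\Omega$, the sign of $f_i(u)-g_i(v)$ is constant unless $f_i(u)$ and $g_i(v)$ have the same nonzero sign. For indices of the latter kind, we may assume that this sign is positive, by negating both forms. Pass to a further subsequence on which each of their ratios $g_i(v_K)/f_i(u_K)$ either tends to infinity or stays strictly below a fixed integer $L\ge2$. Call $i$ *far* in the first case and *near* in the second.

For $\nu\ge2$, let $\Omega_\nu$ be the set of $(u,v)\in\Omega$ with
$$\nu f_i(u)\le g_i(v)\ \text{ for far }i,\qquad g_i(v)\le Lf_i(u)\ \text{ for near }i.$$
These sets decrease with $\nu$, and each is closed under addition and positive scaling. The *profile* of a pair is the vector of signs of $f_i(u)-g_i(v)$ for near $i$. On $\Omega_2$, membership in $C$ depends only on the profile. We call a profile *accepted* if its pairs belong to $C$.

The set of profiles that occur in $\Omega_\nu$ is the same set $\Pi$ for all $\nu$ from some $\nu_0$ on. For large $K$, both $(u_K,v_K)$ and $(Lu_K,v_K)$ lie in $\Omega_{\nu_0}$. The first pair shows that some profile in $\Pi$ is accepted. The second shows that the all-positive profile is not.

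Choose an accepted profile $\varepsilon\in\Pi$ whose set of positive positions is maximal under inclusion. Let $A$ be the set of near indices at which $\varepsilon$ is not positive. Then $A\ne\emptyset$, and maximality gives:

$(\ast)$ If $(u,v)\in\Omega_{\nu_0}\cap C$ and $f_i(u)>g_i(v)$ for all near $i\notin A$, then $f_j(u)\le g_j(v)$ for all $j\in A$.

*Nearly tight pairs.* Given $\nu\ge\nu_0$, take $(u,v)\in\Omega_{L\nu}$ with profile $\varepsilon$. Put
$$\theta=\min_{j\in A}\frac{g_j(v)}{f_j(u)}\in[1,L],$$
and let $(a_\nu,b_\nu)$ be an integral positive multiple of $(\theta u,v)$. This pair lies in $\Omega_\nu$, and $f_j(a_\nu)=g_j(b_\nu)$ for some $j\in A$. Its profile is $\varepsilon$, except that some negative signs may have become zero. Fix an index $j$ that occurs for infinitely many $\nu$, and consider only those $\nu$.

Fix also an integral pair $(u^*,v^*)\in\Omega_{\nu_0}$ with profile $\varepsilon$, and put $\delta=g_j(v^*)-f_j(u^*)\ge0$. For every $\tau\in\mathbb N$, the pair
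$$(u^*,v^*)+\tau(a_\nu,b_\nu)\tag{3}$$
lies in $\Omega_{\nu_0}$ and has profile $\varepsilon$. So it belongs to $C$.

*The formula.* We use a tuple of arrays $w$, arrays $y_1,y_2$, a tuple of shared variables $q$, and shared variables $t_1,t_2$. The formula $\psi$ says that

1. the numbers $g_i(q)$ have the signs that define $\Omega$;
2. $\nu_0\sum_nf_i(w(n))\le g_i(q)$ for far $i$;
3. $g_j(q)=g_j(v^*)+(\delta+1)(t_1+t_2)$.

The entry constraint $\varphi$ says that

4. the numbers $f_i(w)$ have the signs that define $\Omega$, and $(w,q)\in C$;
5. $Lf_i(w)\ge g_i(q)$ for near $i$, and $f_i(w)\ge g_i(q)+1$ for near $i\notin A$;
6. $f_j(w)=f_j(u^*)+(\delta+1)(y_1+y_2)$;
7. $y_1\ge t_1$ and $y_2\ge t_2$.

Conditions 5 and 7 bound natural-valued entry terms from below by natural-valued shared terms. They are expressible by Lemma 14.

*Soundness.* In a model, conditions 1, 2, 4 and 5 put each $(w(n),q)$ in $\Omega_{\nu_0}\cap C$. Here we use that every summand in condition 2 is positive. By condition 5 and $(\ast)$, we have $f_j(w(n))\le g_j(q)$. Conditions 3 and 6 turn this into
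$$(\delta+1)\big(y_1(n)+y_2(n)-t_1-t_2\big)\le\delta.$$
So $y_1(n)+y_2(n)\le t_1+t_2$, and condition 7 gives $y_1(n)=t_1$.

*Completeness.* Let $I$ and $t_1$ be given. Take one of the retained values $\nu$ with $\nu>\nu_0|I|$. Let $(w(n),q)$ be the pair (3) for every $n$, where $\tau$ is a large multiple of $\delta+1$. For far $i$ we have $g_i(b_\nu)>\nu_0|I|f_i(a_\nu)$, so condition 2 holds for large $\tau$. Put
$$t_2=\frac{\tau g_j(b_\nu)}{\delta+1}-t_1,$$
which is nonnegative for large $\tau$. With $y_1(n)=t_1$ and $y_2(n)=t_2$ for all $n$, all seven conditions hold. ∎

### F Effectivity and closure under complement

*Proof that the three properties are decidable.* The cones of a predicate can be computed. Each is determined by the truth values of the atoms at its base point, and it is decidable which combinations of truth values occur. We test each cone $C$ in turn.

For small $r$, the sign of $rf_i(u)-g_i(v)$ is that of $-g_i(v)$, or that of $f_i(u)$ if $g_i(v)=0$. So linear sign conditions define the set $C_0$ of pairs whose speed set contains all small $r$. Shrinkability says that $C\subseteq C_0$.

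Flexibility says in addition that $C$ contains every pair in $C_0$ for which $1$ is not a critical speed. This condition is necessary because membership in a speed set is locally constant away from the critical speeds. It is sufficient because $C_0$ is invariant under $(u,v)\mapsto(ru,v)$. Both tests are sentences of linear rational arithmetic.

Stretchability is the sentence
$$\exists K\ \forall(u,v)\in C\ \exists r\in[2,K].\ (ru,v)\in C.$$
Extend $C$ to nonnegative real pairs by its sign conditions. We show that the sentence has the same truth value over $\mathbb Q$ as over $\mathbb R$, where it can be decided by Tarski's theorem [20]. In both cases $K$ may be taken to be an integer at least $2$.

Truth over $\mathbb R$ implies truth over $\mathbb Q$, because a rational pair has rational critical speeds.

Conversely, let $K$ work over $\mathbb Q$ and let $(u,v)\in C$ be real. If the predicate has $m$ inequalities, one of the $m+1$ disjoint intervals $[\rho,K\rho]$ with $\rho=2(2K)^l$ and $0\le l\le m$ contains no critical speed of $(u,v)$. Choose a nonnegative rational pair $(u',v')$ that gives every $rf_i-g_i$ the same sign as $(u,v)$ does, for each $r\in\{1,\rho,K\rho\}$. It exists because these are linear conditions with rational coefficients. For both pairs, the signs are constant on $[\rho,K\rho]$.

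The speed set of $(u',v')$ contains $1$. By repeated steps with factors in $[2,K]$, it meets $[\rho,K\rho]$. Hence $(\rho u,v)\in C$, and the constant $2(2K)^m$ works over $\mathbb R$. ∎

*Proof of Corollary 9.* A finite union of products is a positive combination of leaves in $x$ alone and in $p$ alone. If all predicates have this form, $\mathrm{Sum}(\Gamma)$ reduces to $\mathrm{Sum}(\emptyset)$.

Conversely, suppose $\mathrm{Sum}(\Gamma)$ is decidable and let $R\in\Gamma$. By Theorem 6, $R$ and its complement are both shrinkable or both stretchable. Their speed sets are complementary. In the first case every nonempty speed set contains all small speeds. In the second case every nonempty speed set is unbounded, and so contains all large speeds. Either way, one of any two complementary speed sets is empty. So both predicates are flexible.

Apply the first claim of Lemma 17 to $R$ and to its complement. For every $p$, it gives $R(\cdot\,;p)=R^\circ$. The formula $R^\circ$ is determined by the residues of $p$ modulo $M$, the signs of the remote $g_i(p)$, and the values of the other $g_i(p)$, which are bounded independently of $p$. So the sets $R(\cdot\,;p)$ range over a finite family of Presburger sets $A$. Therefore $R$ is the finite union of the products $A\times\{p\mid R(\cdot\,;p)=A\}$. ∎
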